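\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Certified Local Minimizers in Nonconvex Constrained Distributed Optimization: The COSH Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed algorithms for nonconvex constraints, such as ELLADA, return approximate Karush--Kuhn--Tucker (KKT) points. Such a point is stationary for a problem with a slightly tilted objective and slightly shifted constraints, but it may be a maximizer. We show that, for twice differentiable problems with a bounded level set, the agents can reach a \emph{strict local minimizer} of such a problem and certify it. No constraint qualification or second-order hypothesis is needed. Our algorithm, COSH, (i) adds a small concave term to the objective, (ii) searches for negative curvature across the agents, and (iii) takes steps whose length scales with the multipliers instead of the penalty parameter. For Lipschitz Hessians and perturbations of size $\epsilon$ it uses $\cO(\epsilon^{-5})$ evaluations. We prove that this order is optimal, even among centralized randomized algorithms. A variant finds the usual approximate second-order points in $\tilde{\cO}(\epsilon^{-19/4})$ communication rounds. The best operation count known to us without a constraint qualification is $\tilde{\cO}(\epsilon^{-27/4})$, for a centralized method.
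\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, agents with private models solve a joint problem by exchanging messages about the variables they share. A leading application is nonlinear model predictive control (MPC) of interconnected plants. There the subsystem dynamics appear as nonconvex constraints, and the result of the optimization is applied to the plant.

\emph{Convergence to stationary points} is well understood in this setting. The two-level method of Sun and Sun \cite{sun} reaches an $\epsilon$-KKT point in a number of iterations of order $\epsilon^{-4}$; see also \cite{jiang,jacobi,pan}. Tang and Daoutidis \cite{ellada} added a barrier, inexact local solves and Anderson acceleration. Their main theorem states that the resulting algorithm, ELLADA, finds an approximate KKT point for any tolerance. They point out that local minimality follows only if the problem itself excludes other KKT points, and that it is hard to certify. The local theory of Newton-type distributed methods \cite{aladin,bilevel,dsqp} likewise assumes regularity and second-order sufficiency at the solution.

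\emph{Second-order guarantees} are known mainly for linear constraints \cite{hong} or for centralized methods. Most of the latter assume a constraint qualification \cite{xie,goyens,dimou}. Without one, He, Lu and Pong \cite{he} treat equality constraints with $\tilde{\cO}(\epsilon^{-11/2})$ iterations and $\tilde{\cO}(\epsilon^{-27/4})$ gradient and Hessian--vector operations in high dimension. Their output may still have curvature $-\sqrt{\epsilon}$. Such a condition is only necessary for minimality, and it yields a minimizer under further hypotheses such as the strict saddle property \cite{ge}. There is also a real obstacle. Testing local minimality is NP-hard \cite{murty}, and so is finding a point near a local minimizer of a quadratic program \cite{ahmadi}.

This obstacle disappears once we allow the perturbations that an approximate KKT point already involves. The aim of this paper is to strengthen the conclusion of \cite{ellada} from a stationary point of a perturbed problem to a strict local minimizer of one, and to determine the cost of doing so. We use three devices.
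(i) A small quadratic is \emph{subtracted} from the objective, so that nearly nonnegative curvature of the modified problem means positive curvature of the original one.
(ii) The agents search jointly for negative curvature.
(iii) The search uses a doubled penalty term. This reduces the effective Lipschitz constant of the Hessian from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.
We call the algorithm \textbf{COSH}, for \textbf{co}ncave \textbf{sh}ift.

That suitable perturbations \emph{exist} is classical \cite{stegall,spingarn}, and (i) is modelled on the farthest-point argument for exposed points \cite{straszewicz}. Alternating gradient and curvature steps is standard \cite{royer}, and we hold nearly active constraints fixed in the spirit of \cite{andreani}. We know of no earlier upper or lower complexity bound for local minimality in the present sense.

Section \ref{sec:back} fixes the problem and the solution concept. Section \ref{sec:alg} develops the algorithm, proves that its evaluation count is optimal, and ends with the main theorem. Section \ref{sec:mpc} treats distributed MPC, Section \ref{sec:ex} gives an example, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

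\section{Stationarity and Local Minimality}\label{sec:back}
\subsection{The problem and the guarantee of ELLADA}
We consider
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{x,\bar x}\enskip & f(x)+g(\bar x)\\
\mathrm{s.t.}\enskip & Ax+B\bar x=0,\quad \psi(x)=0,\quad \phi(x)\le0 .
\end{aligned}
\end{equation}
Agent $i$ owns a block $x_i$ of $x$. The function $f$ is a sum of local terms, each component of $\phi$ and $\psi$ depends on one block, and $A=\mathrm{diag}(A_i)$. A coordinator owns $\bar x$, $g$ and $B$. Smooth constraints on $\bar x$ can be given to an extra agent that holds a copy of $\bar x$.

Let $A_i$ have $m_i$ rows, let $B_i$ be the corresponding rows of $B$, and put $m=\max_i m_i$. In one \emph{round}, agent $i$ and the coordinator send each other a vector of length $m_i$ and $\cO(1)$ scalars. Arithmetic is exact. Write
\begin{gather*}
w=(x,\bar x)\in\R^n,\qquad F=f+g,\\
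h=(Ax+B\bar x,\ \psi),\qquad \cL(w,y,\mu)=F+y^\top h+\mu^\top\phi ,
\end{gather*}
and let $\phi$ have $C_\phi$ components. Derivatives of $\cL$ are taken in $w$.

The theorem of \cite{ellada} assumes $C^1$ local data, a convex $g$, lower bounds on $f$ and $g$, strict feasibility, a warm start, and solvers for both subproblems. For \eqref{eq:P}, with all tolerances set to $\epsilon$, it provides $w$, $y$, $\hat\mu$ and $b\in(0,\epsilon]$ such that
\begin{equation}\label{eq:kkt}
\begin{gathered}
\|\nabla\cL(w,y,\hat\mu)\|\le\epsilon,\qquad \|h(w)\|\le\epsilon,\\
\phi_c(w)<0,\qquad \hat\mu_c\phi_c(w)=-b\quad\text{for all }c .
\end{gathered}
\end{equation}

\subsection{Local minimizers of perturbed problems}
The residuals of an approximate KKT point can be moved into the data. This leads to the problems
\begin{equation}\label{eq:pert}
\min_w\ F(w)-p^\top w\quad\mathrm{s.t.}\quad h(w)=q,\enskip \phi(w)\le s .
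\end{equation}
They have the same second derivatives as \eqref{eq:P}, so the perturbation cannot hide negative curvature.

\begin{definition}\label{def:loc}
A point $w$ is an \emph{$\epsilon$-local minimizer} if it is a local minimizer of \eqref{eq:pert} for some $p,q,s$ with $\|p\|,\|q\|,\|s\|_\infty\le\epsilon$.
\end{definition}

For an index set $\cA$, let $J_\cA$ be the Jacobian of $(h,\phi_\cA)$ at $w$. An \emph{$\epsilon$-certificate} for $w$ is a triple $(y,\mu,\cA)$ such that
\begin{enumerate}
\item[(C1)] $\|\nabla\cL(w,y,\mu)\|\le\epsilon$, $\|h(w)\|\le\epsilon$ and $\phi(w)<0$;
\item[(C2)] $\mu_c>0$ and $\phi_c(w)\ge-\epsilon$ for $c\in\cA$, and $\mu_c=0$ for $c\notin\cA$;
\item[(C3)] $d^\top\nabla^2\cL(w,y,\mu)d>0$ whenever $d\ne0$ and $J_\cA d=0$.
\end{enumerate}

\begin{lemma}[Meaning of a certificate]\label{lem:cert}
If $w$ has an $\epsilon$-certificate, then it is a strict local minimizer of \eqref{eq:pert} with $p=\nabla\cL(w,y,\mu)$, $q=h(w)$, $s_\cA=\phi_\cA(w)$, and $s_c=0$ for $c\notin\cA$. In particular it is an $\epsilon$-local minimizer.
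\end{lemma}
\begin{proof}
For these data, $w$ is an exact KKT point. Its active set is $\cA$, all active inequalities have positive multipliers, and the Hessian of the Lagrangian is positive definite on $\ker J_\cA$. This is the second-order sufficient condition, which implies strict local minimality without a constraint qualification \cite[\S4.3]{bertsekas}.
\end{proof}

\subsection{Searching for negative curvature}
We will meet symmetric matrices $M$ with diagonal blocks $M_i$ for $x_i$ and $M_0$ for $\bar x$, each known to its owner. Their only off-diagonal blocks are $\omega A_i^\top B_i$ and their transposes, for a known scalar $\omega$. A \emph{curvature test} at level $\sigma>0$ either returns a unit vector $d$ with $d^\top Md\le-\sigma/2$, or \emph{accepts}, thereby asserting $M\succeq-\sigma I$.

\begin{lemma}[Distributed curvature tests]\label{lem:test}
There is an exact deterministic test that uses $m+\cO(1)$ rounds. If $\|M\|\le\bar M$, there is also a randomized test that uses $\cO(1+\sqrt{\bar M/\sigma}\,\ln(2n/\zeta))$ rounds. Its only possible error is a wrong acceptance, which has probability at most $\zeta$.
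\end{lemma}
The proof is in Appendix \ref{app:test}.

\section{Proposed Algorithm}\label{sec:alg}
\subsection{Basic algorithm and its convergence}
\begin{assumption}\label{as:1}
The functions $f$, $g$, $\phi$ and $\psi$ are twice continuously differentiable.
\end{assumption}
\begin{assumption}\label{as:2}
A point $w^0$ with $h(w^0)=0$ and $\phi(w^0)<0$ is known.
\end{assumption}
\begin{assumption}\label{as:3}
For some $R\ge1$, the set
\[
\cS=\{w:\ \phi(w)\le0,\ \|h(w)\|\le1,\ F(w)\le F(w^0)+1\}
\]
lies within distance $R$ of $w^0$.
\end{assumption}

Assumption \ref{as:3} cannot be weakened to the lower bounds used in \cite{ellada}. The Hessian of $F(w)=1/(1+\|w\|^2)$ on $\R^2$ has the eigenvalue $-2/(1+\|w\|^2)^2$ at every point, so no tilt of this function has a local minimizer.

Let $\cS^\circ$ be the open set obtained by making the three inequalities in $\cS$ strict. Outer iteration $k$ uses $\kappa=2^{-k}$, $\beta=2^k$, $b=4^{-k}$ and the merit function
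\[
\Phi_k=F-\frac\kappa2\|w-w^0\|^2+\frac\beta2\|h\|^2-b\sum_c\ln(-\phi_c).
\]
The second term is the concave shift. It changes the gradient by at most $\kappa R$ and lowers every curvature by exactly $\kappa$.

\medskip\noindent\textbf{Algorithm 1 (COSH-B).} For $k=1,2,\dots$, set $w=w^0$ and proceed as follows.
\begin{enumerate}
\item If $\|\nabla\Phi_k(w)\|>\kappa$, let $d=-\nabla\Phi_k(w)/\|\nabla\Phi_k(w)\|$. Otherwise apply the exact test to $\nabla^2\Phi_k(w)$ at level $\kappa/2$. If it accepts, go to step 3. If it returns $d$, choose the sign so that $\nabla\Phi_k(w)^\top d\le0$.
\item Take the largest $r\in\{1,\frac12,\frac14,\dots\}$ with $w+rd\in\cS^\circ$ and $\Phi_k(w+rd)\le\Phi_k(w)-\kappa r^2/16$. Set $w\leftarrow w+rd$. If $\|h(w)\|>\frac12$ or $F(w)>F(w^0)+\frac12$, pass to the next $k$. Otherwise return to step 1.
\item Put $y=\beta h(w)$, $\hat\mu_c=-b/\phi_c(w)$ and $\cA=\{c:\phi_c(w)\ge-\epsilon\}$. Let $\mu$ equal $\hat\mu$ on $\cA$ and zero elsewhere. Stop if $b\le\epsilon$, \eqref{eq:kkt} and (C1) hold, and
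\begin{equation}\label{eq:drop}
\sum_{c\notin\cA}\Big(\hat\mu_c\|\nabla^2\phi_c\|+\frac{b}{\phi_c^2}\|\nabla\phi_c\|^2\Big)\le\frac\kappa4 .
\end{equation}
Otherwise pass to the next $k$.
\end{enumerate}

\begin{lemma}[Convergence of the basic algorithm]\label{lem:basic}
Under Assumptions \ref{as:1}--\ref{as:3}, for every $\epsilon>0$, COSH-B stops after finitely many steps. Its output satisfies \eqref{eq:kkt}, and $(y,\mu,\cA)$ is an $\epsilon$-certificate.
\end{lemma}
See Appendix \ref{app:basic} for the proof. COSH-B needs none of the constants of the problem.

\subsection{Penalty algorithm and its complexity}
A logarithmic barrier lets the iterates come exponentially close to the boundary. To obtain a polynomial bound we penalize slightly tightened inequalities instead.

\begin{assumption}\label{as:4}
Constants $\Delta\ge F(w^0)+1-\inf_\cS F$ and $L\ge1$ are known. Within distance $1$ of $\cS$, the first and second derivatives of the map $(F,h,\phi)$ have Euclidean operator norm at most $L$, and the second derivative is $L$-Lipschitz.
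\end{assumption}
We speak of the \emph{smoother case} if, in addition, the third derivative exists and is $L$-Lipschitz there.

Let $0<\epsilon\le1$ and $\epsilon\le\min_c|\phi_c(w^0)|$. There are two settings of the parameters:
\begin{enumerate}
\item[(I)] $\kappa=\epsilon/(2R)$ and $\sigma=\kappa/2$, where $R$ is known and $\epsilon\le1/R$;
\item[(II)] $\kappa=0$ and $\sigma\in(0,1]$, where Assumption \ref{as:3} is not needed.
\end{enumerate}
In both settings put $\delta=\epsilon/3$, $\beta=2\Delta/\delta^2$ and
\begin{gather*}
v(w)=\big(h(w),\ (\phi(w)+2\delta\mathbf 1)_+\big),\\
\Phi(w)=F(w)-\frac\kappa2\|w-w^0\|^2+\frac\beta2\|v(w)\|^2 .
\end{gather*}
With a point $w$ we associate $(y,\mu)=\beta v(w)$, the set $\cA=\{c:\phi_c(w)\ge-\epsilon\}$, and
\begin{equation}\label{eq:M}
M=\nabla^2\cL(w,y,\mu)-\kappa I+2\beta J_\cA^\top J_\cA .
\end{equation}
The function $\Phi$ is $C^1$ but in general not $C^2$. Even for equality constraints $M$ is not its Hessian, because of the factor $2$. That factor absorbs a cubic term of order $\beta$, and leaves one of order $\beta\delta$ in the following estimate.

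\begin{lemma}[Descent estimates]\label{lem:descent}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:4} hold, and also Assumption \ref{as:3} in setting (I). Let $w$ belong to $\cV=\{w\in\cS:\Phi(w)\le F(w^0)\}$. Then $\|v(w)\|\le\delta$, $\Phi(w)\ge F(w^0)-\Delta$ and $\|M\|\le3\beta L^2$. If $\|d\|\le\delta/(2L)$, then $w+d\in\cS$ and
\begin{align}
\Phi(w+d)&\le\Phi(w)+\nabla\Phi(w)^\top d+\beta L^2\|d\|^2,\label{eq:d1}\\
\min_\pm\Phi(w\pm d)&\le\Phi(w)+\tfrac12d^\top Md\nonumber\\
&\quad+\tfrac13\beta\delta L\|d\|^3+\tfrac14\beta L^2\|d\|^4.\label{eq:d2}
\end{align}
In the smoother case, the last line can be replaced by $\frac13\beta L^2\|d\|^4$.
\end{lemma}

Set $r=\sigma/(8\beta\delta L)$, or $r=\sqrt{\sigma/\beta}/(2L)$ in the smoother case.

\medskip\noindent\textbf{Algorithm 2 (COSH-P).} Start at $w=w^0$ and repeat the following.
\begin{enumerate}
\item If $\|\nabla\Phi(w)\|>\epsilon/4$, move a distance $\epsilon/(8\beta L^2)$ in the direction $-\nabla\Phi(w)$.
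\item Otherwise test $M$ at level $\sigma$. If the test returns $d$, move to whichever of $w\pm rd$ has the smaller value of $\Phi$.
\item If the test accepts, add $\mu_0=\kappa/(4L\sqrt{C_\phi+1})$ to $\mu_c$ for each $c\in\cA$, and stop.
\end{enumerate}

\begin{lemma}[Complexity of the penalty algorithm]\label{lem:complexity}
Under the hypotheses of Lemma \ref{lem:descent}, COSH-P makes $\cO(L^2\Delta^2\epsilon^{-4})$ gradient steps and $\cO(L^2\Delta^3\epsilon^{-2}\sigma^{-3})$ tests. In the smoother case it makes $\cO(L^2\Delta^2\epsilon^{-2}\sigma^{-2})$ tests. Suppose that the final acceptance is correct.

In setting (I), the output is an $\epsilon$-certificate. Moreover, for the problem \eqref{eq:pert} given by Lemma \ref{lem:cert},
\begin{equation}\label{eq:growth}
F(w+d)-p^\top d\ge F(w)+\frac{\epsilon}{20R}\|d\|^2
\end{equation}
for every feasible $w+d$ with $\|d\|\le\epsilon^3/(288\Delta RL^2\sqrt{C_\phi+1})$.

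In setting (II), the output satisfies (C1), the vector $\mu\ge0$ vanishes outside $\cA$, and
\begin{equation}\label{eq:sonc}
d^\top\nabla^2\cL(w,y,\mu)d\ge-\sigma\|d\|^2\quad\text{whenever }J_\cA d=0 .
\end{equation}
\end{lemma}
The two lemmas are proved in Appendices \ref{app:descent} and \ref{app:complexity}.

\subsection{Optimality of the algorithm}
An \emph{evaluation} returns the value and the first two derivatives of $(F,h,\phi)$ at one point. Each iteration of COSH-P needs at most three, so setting (I) needs $\cO(\epsilon^{-5})$ in total. This cannot be improved, even if neither strictness nor a certificate is asked for.

\begin{lemma}[Lower bound]\label{lem:lower}
There are absolute constants $L_0,c_2,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ there is a dimension $n$ such that each randomized algorithm making at most $c_2\epsilon^{-5}$ evaluations fails, with probability at least $9/10$, to output an $\epsilon$-local minimizer of some problem in that dimension.

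The problem has one agent, one equality and two inequalities. It satisfies Assumptions \ref{as:1}--\ref{as:4} with $L=L_0$, $\Delta=R=4$ and $\phi(w^0)\le-\mathbf 1$. The statement remains true if an evaluation returns the derivatives of all orders.
\end{lemma}
The proof is in Appendix \ref{app:lower}. It uses a chain of saddles like that of Arjevani et al.\ \cite{arjevani}, hidden by a random rotation as in \cite{woodworth,carmon}. A single chain of the required length does not fit into a bounded set. We therefore use many shorter chains, each of which is switched off once it is completed.

The lemmas of this section combine into our main result.

\begin{theorem}\label{thm:main}
Suppose that the data of \eqref{eq:P} are $C^2$, that a feasible point satisfying the inequalities strictly is known, and that $\cS$ is bounded.
\begin{enumerate}
\item For every $\epsilon>0$, COSH-B finds in finitely many steps a point that satisfies the conditions \eqref{eq:kkt} of \cite{ellada} and is a certified strict local minimizer of a problem \eqref{eq:pert} with $\|p\|,\|q\|,\|s\|_\infty\le\epsilon$.
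\item Let Assumption \ref{as:4} also hold, and let $\epsilon\le\min\{1/R,\min_c|\phi_c(w^0)|\}$. Then COSH-P finds a certified strict local minimizer of such a problem, with the growth property \eqref{eq:growth}, in
\[
K=\cO\big(L^2\Delta^3R^3\epsilon^{-5}\big)
\]
evaluations. With the exact test it uses $\cO((m+1)K)$ rounds. With the randomized test it is correct with probability at least $1-\zeta$ and uses
\[
\cO\big(L^3(\Delta R)^{7/2}\epsilon^{-13/2}\ln(2nK/\zeta)\big)
\]
rounds. In the smoother case the exponents $5$ and $13/2$ become $4$ and $11/2$.
\item Under the hypotheses of part 2, and without the smoother case, the order $\epsilon^{-5}$ is optimal among dimension-independent bounds on the number of evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemmas \ref{lem:cert} and \ref{lem:basic}, and part 3 from Lemma \ref{lem:lower}. For part 2, apply Lemma \ref{lem:complexity} with $\sigma=\epsilon/(4R)$. A gradient step takes $\cO(1)$ rounds, and $M$ has the form required by Lemma \ref{lem:test}. Give each randomized test the error probability $\zeta/K$. Since $\|M\|\le3\beta L^2$, each of them takes $\cO(L\sqrt{\Delta R}\,\epsilon^{-3/2}\ln(2nK/\zeta))$ rounds.
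\end{proof}

The same count in setting (II) gives the following. Here $\tilde{\cO}$ hides $L$, $\Delta$ and logarithmic factors.

\begin{corollary}\label{cor:sonc}
Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:4}, COSH-P in setting (II) attains (C1) and \eqref{eq:sonc} with high probability in $\tilde{\cO}(\epsilon^{-4}+\epsilon^{-3}\sigma^{-7/2})$ rounds. For $\sigma=\sqrt\epsilon$ this is $\tilde{\cO}(\epsilon^{-19/4})$.
\end{corollary}
Each round involves $\cO(1)$ gradient, Jacobian--vector and Hessian--vector operations. The corollary thus lowers the exponent $27/4$ of \cite{he} by two, and it also covers inequalities.

An $\epsilon$-local minimizer need not be near a local minimizer of \eqref{eq:P}. In view of \cite{ahmadi}, this cannot be expected in general. At regular limits the two notions do agree. Let certified points converge to $w^\ast$ as $\epsilon\to0$, and let the active constraint gradients at $w^\ast$ be linearly independent. Then the multipliers converge, and every tangent vector at $w^\ast$ is a limit of vectors in $\ker J_\cA$. So $w^\ast$ is a KKT point whose reduced Hessian is positive semidefinite. If that matrix is nonsingular and complementarity is strict, then $w^\ast$ is a strict local minimizer of \eqref{eq:P}.

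\section{Implementation on Distributed Nonlinear MPC}\label{sec:mpc}
In the formulation of \cite[Section IV]{ellada}, $x_i$ contains the predicted states and inputs of subsystem $i$ and copies of the signals that act on it. The vector $\bar x$ lists the shared signals, $g=0$, and $\bar x$ is unconstrained. The dynamics form $\psi$ and the operating limits form $\phi$.

Suppose that the model is $C^2$ and that each cost is a positive definite quadratic in the subsystem's own states and inputs. The bound on $F$ in $\cS$ then confines these variables, and the bound on $\|h\|$ confines the shared signals and their copies. Hence Assumption \ref{as:3} holds. Any simulated trajectory that stays strictly within the limits can serve as $w^0$.

The work is divided as follows.
\begin{itemize}
\item In a gradient step, agent $i$ sends $A_ix_i$ and receives $B_i\bar x$. The coordinator adds up the scalars needed for norms and merit values.
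\item In the randomized test, agent $i$ sends $A_id_i$ and receives $B_i\bar d$. No model, Jacobian or Hessian is transmitted.
\item In the exact test, agent $i$ also discloses one $m_i\times m_i$ matrix, as in the condensing step of \cite{bilevel}.
\end{itemize}

The step counts in Lemma \ref{lem:complexity} use only that the iterates stay in $\cS$ and that $\Phi$ decreases. After any step, $w$ may therefore be replaced by a point of $\cS$ with no larger merit value. Local solves and Anderson extrapolation can be inserted in this way, at their own additional cost.

The computed plan respects all operating limits strictly. It is locally optimal for a plant with offsets of norm at most $\epsilon$ in its equations, limits tightened by at most $\epsilon$, and an extra linear cost of norm at most $\epsilon$.

\section{Application to a Symmetric Problem}\label{sec:ex}
Let two agents have $f_i=-x_i^2/2$ and $\phi_i=x_i^2-1$, with $x_i-\bar x=0$ and $g=0$. Start ELLADA with all variables and multipliers at zero and with an ADMM penalty above $1$. Each local subproblem is then even and strictly convex, so even a global solver returns zero. No update moves the iterate. The origin satisfies \eqref{eq:kkt}, although it is the global maximizer.

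Now let $\epsilon\le1/4$ and substitute $x_i=\bar x+q_i$ in \eqref{eq:pert}. The result is the minimization of a strictly concave function of $\bar x$ over an interval whose ends are within $2\epsilon$ of $\pm1$. By Theorem \ref{thm:main}, COSH started at the origin returns a value of $\bar x$ within $2\epsilon$ of a global minimizer. Neither agent could leave the origin alone, because its diagonal block of \eqref{eq:M} is positive there. The negative curvature is found in joint directions such as $(1,1,1)$.

\section{Conclusions and Discussions}\label{sec:end}
For smooth problems with a bounded level set, the guarantee of \cite{ellada} can be raised from stationarity to certified strict local minimality of a perturbed problem. The convexity of $g$ and the two subproblem solvers are no longer needed. For Lipschitz Hessians the cost is $\Theta(\epsilon^{-5})$ evaluations.

The result has the following limits.
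\begin{itemize}
\item It needs second derivatives, so it does not cover the $C^1$ data or the general nonsmooth convex $g$ allowed in \cite{ellada}.
\item The polynomial bound uses the complementarity condition (C2). For the product form in \eqref{eq:kkt} we prove only finite termination.
\item The lower bound counts evaluations. We do not know whether the round bounds, or the bounds in the smoother case, are optimal.
\item We have not carried out numerical experiments.
\end{itemize}

\appendices
\section{Proof of Lemma \ref{lem:test}}\label{app:test}
Put $N_i=M_i+\frac\sigma2I$. If some agent's $N_i$ is not positive definite, that agent returns an eigenvector for the least eigenvalue, padded with zeros. Otherwise each agent sends $W_i=A_iN_i^{-1}A_i^\top$, one column per round. The coordinator forms the Schur complement
\[
Z=M_0+\tfrac\sigma2I-\omega^2\sum_iB_i^\top W_iB_i .
\]
If $Z\succ0$, then $M\succ-\frac\sigma2I$ and the test accepts. If not, choose $\bar d\ne0$ with $\bar d^\top Z\bar d\le0$, and let $d_i=-\omega N_i^{-1}A_i^\top B_i\bar d$. The assembled vector satisfies $d^\top(M+\frac\sigma2I)d=\bar d^\top Z\bar d\le0$, and it remains to normalize it.

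For the randomized test we use a result of \cite{kw}; see also \cite{royer}. From a uniformly random unit vector, the Lanczos method finds with probability at least $1-\zeta$ a unit vector $d$ with $d^\top Md\le\lambda_{\min}(M)+\sigma/2$, using $\cO(1+\sqrt{\bar M/\sigma}\ln(2n/\zeta))$ products with $M$. We return $d$ if $d^\top Md\le-\sigma/2$, and accept otherwise. A product needs only the exchange of $A_id_i$ and $B_i\bar d$, and an inner product needs one scalar per agent. The starting vector is assembled from local Gaussian blocks.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
Fix $k$. Each step starts from a point of
\begin{multline*}
\cV_k=\{w\in\cS^\circ:\ \|h(w)\|\le\tfrac12,\ F(w)\le F(w^0)+\tfrac12,\\
\Phi_k(w)\le\Phi_k(w^0)\}.
\end{multline*}
Since $\cS$ is compact, every term of $\Phi_k$ is bounded below on $\cS^\circ$. Hence each $\phi_c$ is bounded away from zero on $\cV_k$, and $\cV_k$ is a compact subset of $\cS^\circ$. On a neighborhood of it, $\nabla^2\Phi_k$ is bounded and uniformly continuous.

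Uniformly on $\cV_k$, a gradient step of length $r$ therefore changes $\Phi_k$ by at most $-\kappa r+\cO(r^2)$, and a curvature step by at most $-\kappa r^2/8+o(r^2)$. So the accepted step lengths are bounded away from zero, and outer iteration $k$ is finite.

Now let $k\to\infty$. Every iterate lies in $\cS^\circ$ and satisfies $\Phi_k(w)\le\Phi_k(w^0)$. Thus
\begin{align*}
F(w)+\frac\beta2\|h(w)\|^2&\le F(w^0)+\frac{\kappa R^2}2+b\sum_c\ln\frac{\phi_c(w)}{\phi_c(w^0)}\\
&\le F(w^0)+\cO(\kappa),
\end{align*}
and $\|h(w)\|=\cO(\beta^{-1/2})$. For large $k$ the exit in step 2 is never taken, so step 3 is reached. There $\|\nabla\cL(w,y,\hat\mu)\|\le\kappa(1+R)$.

For $c\notin\cA$ we have $\hat\mu_c\le b/\epsilon$ and $b/\phi_c^2\le b/\epsilon^2$. Replacing $\hat\mu$ by $\mu$ thus changes $\nabla\cL$ by $\cO(b)$, and the left side of \eqref{eq:drop} is $\cO(b)=o(\kappa)$. All stopping conditions hold for large $k$.

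At termination, (C1) has been checked and (C2) holds by construction. Moreover,
\begin{multline*}
-\frac\kappa2I\preceq\nabla^2\Phi_k=\nabla^2\cL(w,y,\hat\mu)-\kappa I\\
+\beta Dh^\top Dh+\sum_c\frac b{\phi_c^2}\nabla\phi_c\nabla\phi_c^\top .
\end{multline*}
For $J_\cA d=0$, this and \eqref{eq:drop} give $d^\top\nabla^2\cL(w,y,\mu)d\ge\frac\kappa4\|d\|^2$, which proves (C3).

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
We have $\Delta\ge1$, $\delta\le1/3$, $\beta\ge18$ and $\beta\delta\ge6$. In both settings $\kappa\le1$, and $\frac\kappa2\|w-w^0\|^2\le\frac14$ on $\cS$. For $w\in\cV$ it follows that
\begin{gather*}
F(w)\le F(w^0)+\tfrac14,\qquad \tfrac\beta2\|v(w)\|^2\le\Delta,\\
\Phi(w)\ge F(w^0)-\Delta .
\end{gather*}
Hence $\|v(w)\|\le\delta$. This gives $\|h(w)\|\le\delta$, $\phi(w)\le-\delta\mathbf1$ and $\|(y,\mu)\|\le\beta\delta$. Consequently
\[
\|M\|\le L+\beta\delta L+\kappa+2\beta L^2\le3\beta L^2 .
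\]

On the ball of radius $\delta/(2L)$ about $w$, the map $(F,h,\phi)$ changes by at most $\delta/2$. So this ball lies in $\cS$, and $\|v\|\le3\delta/2$ on it. There $\nabla\Phi$ is Lipschitz with constant
\[
L+\kappa+\beta L^2+\tfrac32\beta\delta L\le2\beta L^2 ,
\]
which proves \eqref{eq:d1}.

Let $e=(h,\phi_\cA)(w+d)-(h,\phi_\cA)(w)$. The components of $v$ with $c\notin\cA$ vanish on the whole ball. For the other inequalities we use $(a+t)_+^2\le(a_++t)^2$. With $\ell=\cL(\cdot,y,\mu)-\frac\kappa2\|\cdot-w^0\|^2$, we obtain
\[
\Phi(w+d)-\Phi(w)\le\ell(w+d)-\ell(w)+\tfrac\beta2\|e\|^2 .
\]
Since $\|e\|\le\|J_\cA d\|+\frac L2\|d\|^2$,
\[
\tfrac\beta2\|e\|^2\le\beta\|J_\cA d\|^2+\tfrac14\beta L^2\|d\|^4 .
\]
The Hessian of $\ell$ is Lipschitz with constant $L(1+\beta\delta)\le2\beta\delta L$. Expand $\ell$ to second order and average over $\pm d$. The linear term cancels, and \eqref{eq:d2} follows.

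In the smoother case the cubic term cancels as well. The remainder of $\ell$ is then at most $\frac1{12}\beta\delta L\|d\|^4\le\frac1{36}\beta L^2\|d\|^4$, which gives the last assertion.

\section{Proof of Lemma \ref{lem:complexity}}\label{app:complexity}
Since $v(w^0)=0$, we have $w^0\in\cV$. All steps have length at most $\delta/(2L)$. By \eqref{eq:d1}, a gradient step lowers $\Phi$ by at least $\epsilon^2/(64\beta L^2)$. For $r_1=\sigma/(8\beta\delta L)$ we have
\begin{equation}\label{eq:r1}
\tfrac13\beta\delta Lr_1=\frac\sigma{24},\qquad
\tfrac14\beta L^2r_1^2=\frac{\sigma^2}{512\Delta}\le\frac\sigma{512}.
\end{equation}
By \eqref{eq:d2}, a curvature step therefore lowers $\Phi$ by at least
\[
\frac{\sigma r_1^2}5=\frac{\sigma^3\delta^2}{1280\Delta^2L^2}.
\]
In the smoother case it lowers $\Phi$ by at least $\sigma r^2/6=\sigma^2\delta^2/(48\Delta L^2)$. By induction the iterates stay in $\cV$, where $\Phi$ can fall by at most $\Delta$ in total. This proves the counts.

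At termination, before $\mu_0$ is added,
\[
\nabla^2\cL+2\beta J_\cA^\top J_\cA\succeq(\kappa-\sigma)I ,
\]
and $\|\nabla\cL\|\le\epsilon/4+\kappa\|w-w^0\|$. Together with $\|v(w)\|\le\delta$, this settles setting (II).

In setting (I), adding $\mu_0$ changes $\nabla\cL$ and $\nabla^2\cL$ by at most $\kappa/4$ in norm. Afterwards $\|\nabla\cL\|\le\epsilon$, condition (C2) holds, and
\begin{equation}\label{eq:pd}
\nabla^2\cL+2\beta J_\cA^\top J_\cA\succeq\tfrac\kappa4I .
\end{equation}
This gives (C3).

It remains to prove \eqref{eq:growth}. The stated radius equals $\mu_0/(2\beta L)$ and is at most $r_1$. Let $w+d$ be feasible and within this radius, and put $e=\phi_\cA(w+d)-\phi_\cA(w)\le0$. Then $h(w+d)=h(w)$, $-\mu_\cA^\top e\ge\mu_0\|e\|$, and
\[
\beta\|J_\cA d\|^2\le2\beta\|e\|^2+\tfrac12\beta L^2\|d\|^4 .
\]
The Hessian of $\cL$ is still $2\beta\delta L$-Lipschitz. Expanding $\cL$ and using \eqref{eq:pd}, we get
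\begin{multline*}
F(w+d)-p^\top d-F(w)\ge\|e\|\big(\mu_0-2\beta\|e\|\big)\\
+\big(\tfrac\kappa8-\tfrac13\beta\delta L\|d\|-\tfrac12\beta L^2\|d\|^2\big)\|d\|^2 .
\end{multline*}
The first term is nonnegative because $\|e\|\le L\|d\|$. By \eqref{eq:r1}, the coefficient in the second is at least $\kappa(\frac18-\frac1{48}-\frac1{512})\ge\kappa/10=\epsilon/(20R)$.

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\subsection{Construction}
Fix four $C^\infty$ functions on $\R$, of which the first three are even:
\begin{itemize}
\item $\Psi$ vanishes on $[-\frac14,\frac14]$, is convex on $[-1,1]$, has $\Psi'\ge2$ on $[\frac12,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[2,\infty)$. Thus $\Psi(t)\ge1$ for $|t|\ge1$.
\item $\Theta\le0$ equals $-t^2/2$ on $[-1,1]$ and is constant on $[2,\infty)$.
\item $\pi$ takes values in $[0,1]$, vanishes on $[-\frac12,\frac12]$, and equals $1$ for $|t|\ge1$.
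\item $\varsigma$ takes values in $[0,1]$, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.
\end{itemize}
Below, $C$ denotes constants that depend only on these functions. We choose a small $c_0$, a large $\Gamma$ and a small $c_1$, in this order, and then take $\epsilon$ sufficiently small.

Let $\rho=\epsilon^2$, and let $\eta\in[\epsilon^{2/3},2\epsilon^{2/3})$ be $\rho$ times a power of two. The list $\rho_1,\dots,\rho_Q$ consists of $\lfloor c_0^2/(2\rho^2)\rfloor$ copies of $\rho$, followed by $2\rho,4\rho,\dots,\eta$. Then $\sum_j\rho_j^2\le c_0^2$. For $a\in\R^Q$ define
\[
G(a)=\sum_{j=1}^Q\rho_j^2\,\Psi(a_{j-1}/\rho_{j-1})\,\Theta(a_j/\rho_j),
\]
where the factor $\Psi$ is replaced by $1$ for $j=1$. Each term involves at most two adjacent coordinates, whose scales differ by at most a factor of two. Hence
\begin{equation}\label{eq:G}
\begin{gathered}
|G(a)|\le C\|a\|^2,\qquad |\partial_jG(a)|\le C\min\{|a_j|,\rho_j\},\\
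\|D^2G\|\le C,\qquad \|D^3G\|\le C/\rho .
\end{gathered}
\end{equation}
Choose $c_0$ so that $\|\nabla G\|\le1/5$ everywhere.

Let $T=\lfloor c_1/\epsilon\rfloor$ and $K_0=TQ$, so that $K_0=\Omega(\epsilon^{-5})$. Split $u\in\R^{K_0}$ into blocks $u^1,\dots,u^T$. We call the last coordinate $z_k=u^k_Q$ of a block its \emph{marker}. Put
\begin{gather*}
\chi_k=\pi(z_{k-1}/\eta)\,\varsigma\Big(\sum_{l\ge k}\pi(z_l/\eta)\Big),\\
\cE(u)=\sum_{k=1}^T\chi_kG(u^k)-\Gamma\sum_{k=1}^T\Psi(z_k/\eta),
\end{gather*}
where the first factor of $\chi_1$ is replaced by $1$. A large marker thus switches on the next block, and switches off its own block and all earlier ones.

For $U\in\R^{N\times K_0}$ with orthonormal columns, let
\[
E(\xi)=100\,\epsilon\,\varsigma(\|\xi\|^2-2)\,\cE(U^\top\xi).
\]
The problem has variables $(t,\xi)\in\R\times\R^N$, no coupling constraint, and $w^0=0$:
\begin{equation}\label{eq:hard}
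\begin{aligned}
\min\enskip& t\\
\mathrm{s.t.}\enskip&\epsilon\,(t-E(\xi))=0,\quad\|\xi\|^2-1\le0,\quad t^2-9\le0 .
\end{aligned}
\end{equation}

\subsection{The assumptions hold}
Let $P=\sum_{l\ge k}\pi(z_l/\eta)$. Since $\pi\ge0$, we have $\pi'^2\le2\|\pi''\|_\infty\pi$, and so $\|\nabla P\|^2\le CP/\eta^2$. The second and third derivatives of $P$ are diagonal, with norms at most $C\eta^{-2}$ and $C\eta^{-3}$. As $\varsigma(P)$ vanishes for $P\ge1$, we obtain $\|D^j\chi_k\|\le C\eta^{-j}$ for $j\le3$.

For $\|u\|\le2$ and a unit vector $d$, \eqref{eq:G} shows that $\sum_k|D^jG(u^k)[d^k,\dots,d^k]|$ is at most $C$ for $j=0,1,2$, and at most $C/\rho$ for $j=3$. So the first sum in $\cE$ is bounded by $C$. By the product rule, its first three derivatives are bounded by $C(\eta^{-3}+\rho^{-1})\le C\epsilon^{-2}$.

The marker term of $\cE$ is bounded by $C\Gamma T$, its gradient by $C\Gamma\sqrt T/\eta$, and its next two derivatives by $C\Gamma\eta^{-3}$. All these bounds are at most $C\Gamma\epsilon^{-2}$.

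It follows that the first three derivatives of $\epsilon E$ are bounded by an absolute constant. Also $|E|\le100\epsilon C(1+\Gamma T)\le1$ when $c_1$ is small, and $E(0)=0$. Thus \eqref{eq:hard} satisfies the assumptions with the stated constants.

\subsection{A solution requires the last marker}
Let $(t,\xi)$ be an $\epsilon$-local minimizer of \eqref{eq:hard}. Complete $U$ to an orthonormal basis. Let $u\in\R^N$ be the coordinates of $\xi$, and regard $\cE$ as independent of the added coordinates. We claim that $|z_T|\ge\eta/2$. Suppose not.

Feasibility for the perturbed problem gives $\|u\|^2\le1+\epsilon$ and $|t|\le2$. So the cutoff in $E$ equals $1$ near $\xi$, and the last constraint is inactive. If the ball constraint is active, then $\|u\|^2\ge1-\epsilon$. In either case the active gradients are linearly independent, so the first- and second-order necessary conditions hold.

Stationarity in $t$ shows that the multiplier of the equality is $-\alpha/\epsilon$ with $|\alpha-1|\le\epsilon$. Divide the remaining conditions by $100\epsilon\alpha$. We obtain $\mu\ge0$, equal to zero if the ball constraint is inactive, such that
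\begin{gather}
\|\nabla\cE(u)+\mu u\|\le1/50,\label{eq:n1}\\
d^\top(\nabla^2\cE(u)+\mu I)d\ge0 .\label{eq:n2}
\end{gather}
Here \eqref{eq:n2} holds for all $d\perp u$ if the ball constraint is active, and for all $d$ otherwise. The equality does not restrict $d$, since it only determines the $t$-component of a tangent vector.

\emph{Step 1: $\mu\le C$.} Call a marker \emph{unsaturated} if $|z_k|<2\eta$. Let $u'$ be $u$ with the unsaturated markers set to zero. Then $\|u-u'\|^2\le4T\eta^2=\cO(\epsilon^{1/3})$, so $\|u'\|\ge0.9$ if the ball constraint is active. The partial derivative of $\cE$ is zero at a saturated marker or an added coordinate, and equals $\chi_k\partial_jG(u^k)$ at a non-marker coordinate of block $k$. Restricting \eqref{eq:n1} to these coordinates and using \eqref{eq:G} gives $\mu\|u'\|\le C$. Hence $\mu\le C$, independently of $\Gamma$.

\emph{Step 2: no marker has $\eta/2\le|z_l|\le\eta$.} For such a marker, the term $\Gamma\Psi(z_l/\eta)$ has a derivative of modulus at least $2\Gamma/\eta$. All other contributions to $\partial\cE/\partial z_l+\mu z_l$ have total modulus at most
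\[
\frac C\eta\sum_k|G(u^k)|+C\eta\le\frac C\eta .
\]
This contradicts \eqref{eq:n1} once $\Gamma$ is large enough.

\emph{Step 3: $\mu\le1/4$.} Let $k-1$ be the last index with $|z_{k-1}|>\eta$, and let $k=1$ if there is none. By supposition $k\le T$. By Step 2, near $u$ the factor $\chi_k$ equals $1$ and all other $\chi_l$ vanish. Near $u$ we thus have
\begin{equation}\label{eq:local}
\cE=G(u^k)-\Gamma\sum_l\Psi(z_l/\eta).
\end{equation}
Repeating Step 1 with $\|\nabla G\|\le1/5$ gives $0.9\mu\le1/5+1/50$, so $\mu\le1/4$.

\emph{Step 4: negative curvature.} Let $j$ be the first index with $|u^k_j|<\rho_j$. It exists because $|z_k|<\eta/2$. The $j$th term of $G$ contributes at most $-1$ to $\partial_j^2G(u^k)$. The next term, if present, contributes a nonpositive amount, because $\Psi''\ge0$ on $[-1,1]$ and $\Theta\le0$.

Let $e$ be the unit vector of this coordinate. If the ball constraint is inactive, take $d=e$. Otherwise let $u''$ be $u'$ with this coordinate set to zero, and take $d=e-u^k_ju''/\|u''\|^2$. Then $d\perp u$ and $\|d-e\|\le2\eta$.

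The Hessian of the marker term in \eqref{eq:local} is diagonal. It vanishes on the support of $u''$ and is nonpositive in the direction $e$. Since $\|D^2G\|\le C$,
\[
d^\top(\nabla^2\cE(u)+\mu I)d\le-1+\tfrac14+C\eta<0 .
\]
This contradicts \eqref{eq:n2} and proves the claim.

\subsection{The last marker is hard to find}
Number the coordinates of $\R^{K_0}$ consecutively. Suppose that $|u_j|<\rho/4$ for all $j\ge i$. Near such a point, every factor $\Psi$ or $\pi$ of these coordinates vanishes. Every factor $\Theta$ of a coordinate $j>i$ is multiplied by a factor $\Psi$ or $\pi$ of coordinate $j-1$. So, near this point, $\cE$ is unchanged if all coordinates beyond $i$ are set to zero.

Draw $U$ uniformly at random. Let $E_i$ be $E$ with the columns of $U$ beyond $i$ replaced by zero. Take an algorithm with $K_0-1$ evaluations, padding it if necessary. Consider a simulated run in which its $i$th query $(t_i,\xi_i)$ is answered using $E_i$, and denote its output by $(t_{K_0},\xi_{K_0})$.

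The vector $\xi_i$ depends only on the random seed and on $U_1,\dots,U_{i-1}$. Given these, each column $U_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension greater than $N-K_0$. By Markov's inequality,
\[
\Pr\big(\|\xi_i\|^2\le3,\ |U_j^\top\xi_i|\ge\rho/4\big)\le\frac{48}{\rho^2(N-K_0)} .
\]
If $N\ge K_0+480K_0^2/\rho^2$, then with probability at least $9/10$ none of these events occurs for $i\le j\le K_0$.

In that case $E=E_i$ near $\xi_i$ for each $i$. Indeed, this follows from the first paragraph if $\|\xi_i\|^2\le3$, and otherwise both functions vanish nearby. By induction, the true run coincides with the simulated one, whatever derivatives are returned. Its output has either $\|\xi\|^2>3$ or $|z_T|<\rho/4$, so it is not an $\epsilon$-local minimizer.

Averaging over $U$ gives a fixed $U$ for which the algorithm fails with probability at least $9/10$. Since $K_0-1\ge c_2\epsilon^{-5}$ for a suitable $c_2>0$, the lemma follows.

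\end{document}
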